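# WHEN DOES Q-LEARNING STABILIZE ITSELF? A SHARP THRESHOLD FOR ε-GREEDY EXPLORATION IN INFINITE STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an infinite state space, Q-learning with ε-greedy exploration may lose control of the state before it learns how to keep it. Existing guarantees avoid this by changing the exploration. We ask when the unmodified algorithm, with zero initial table and step-size $1/(n+1)$, is stable. The answer is governed by the policy that picks actions uniformly at random. *(i)* In every dimension, if that policy satisfies the classical drift criterion for transience, then Q-learning is almost surely unstable and converges to a wrong limit, however good the other policies are. *(ii)* For the controlled birth–death queue and all small $\varepsilon$, Q-learning is stable if and only if the uniform policy is, and it then converges to the optimal Q-function. We also give a planar system that is stable under uniform actions and that Q-learning destabilizes.

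## 1 INTRODUCTION

Q-learning [13] is usually run with ε-greedy exploration, so the table being learned also selects the data. In finite state spaces this feedback is well understood, both asymptotically [12] and in finite time [11]. In queueing systems the state space is infinite, and a poor table can send the state away for good.

Ayesta, Foss, Jonckheere and Puricelli [2] proved that this happens for a class of local learning rules, including Q-learning, under conditions on the drift vectors of the actions. Other works secure stability by outside means: a simulator [10], a known stabilizing policy [7, 8], or a cost shaped by a Lyapunov function [9]. Our starting point [1] shows that Q-learning converges whenever the exploration satisfies the Robbins–Monro condition. It proposes to replace ε-greedy by a scheme that switches among given policies.

These works do not say when the original algorithm needs such help. The question is open even for a single queue. As [1] points out, the results of [2] exclude opposite collinear drifts, and the evidence for instability in that case is numerical. Conversely, we know of no proof that ε-greedy Q-learning converges on a queue with a destabilizing action.

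We study the algorithm simulated in [1] and make two contributions.

*(i)* Theorem 3.1 shows that Q-learning cannot stabilize a system that uniformly random actions overload. It holds in any dimension and for all values of $\varepsilon$ and of the discount factor. Its hypothesis involves only the average of the transition kernels.

*(ii)* Theorem 4.1 locates the threshold for the controlled queue. Let $\bar p$ be the average over actions of the probability of an upward step. The queue grows linearly if $\bar p>1/2$, is unstable if $\bar p=1/2$, and stays within $O(\log^2 n)$ if $\bar p<1/2$. In the last case, for small $\varepsilon$, Q-learning is stable and converges, with no prior knowledge of a stable policy.

The underlying mechanism is that, at a state where little has been learned, the greedy action is essentially the least used one. This resembles a rotor walk [4]. We also borrow the edge-crossing recursions used for random walks in random environment and excited random walks [5, 6]. The main new difficulty is the region where learning is under way, since there the greedy rule can favor destabilizing actions.

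Section 2 describes the model, Sections 3 and 4 state the results, and Section 5 gives examples. The theorems are proved in the appendices.

## 2 MODEL DESCRIPTION

### 2.1 MDPs

Let $\mathcal X\subset\mathbb Z^d$ be infinite, let $|\cdot|$ be the $\ell^1$-norm, and let $\mathcal A$ be a set of $k$ actions. Write $P_ag(x)=\sum_y p(y\,|\,x,a)g(y)$. The *uniform policy* has kernel $\bar P=\frac1k\sum_aP_a$.

**Assumption 2.1.** *The jumps are uniformly bounded and $\bar P$ is irreducible.*

We use the holding cost $|x|^\beta$ with $\beta>0$, so our tables are the negatives of the reward tables in [1]. For $\gamma\in(0,1)$, the optimal Q-function is the unique solution of polynomial growth of
$$Q^*(x,a)=|x|^\beta+\gamma P_aV^*(x),\qquad V^*=\min_aQ^*(\cdot,a).$$

### 2.2 Online Q-learning with ε-greedy exploration

Fix $X_0$ and $\varepsilon\in(0,1]$. Set $Q_0=0$, $V_n=\min_aQ_n(\cdot,a)$ and $\alpha_n=1/(n+1)$. With probability $\varepsilon$ the action $A_n$ is uniform on $\mathcal A$ (an *exploration step*). Otherwise it is uniform among the minimizers of $Q_n(X_n,\cdot)$ (a *greedy step*). After $X_{n+1}$ is observed, one entry is updated:
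$$Q_{n+1}(X_n,A_n)=(1-\alpha_n)Q_n(X_n,A_n)+\alpha_n\big(|X_n|^\beta+\gamma V_n(X_{n+1})\big).$$

For a time interval $I$, define the *masses*
$$m_I(x,a)=\sum_{n\in I}\alpha_n\mathbb 1(X_n=x,A_n=a),\qquad m_I(x)=\sum_am_I(x,a).$$
We write $m_n$ when $I=[0,n)$. The Robbins–Monro condition says that $m_\infty(x,a)=\infty$ for all $(x,a)$.

**Definition 2.1.** *A run is stable if $\limsup_n\frac1n\sum_{j<n}|X_j|<\infty$.*

## 3 FAILURE OF Q-LEARNING IN ANY DIMENSION

The following is the classical drift criterion for transience [3], applied to the uniform policy.

**Assumption 3.1.** *There are $\delta>0$, $R_0$ and a Lipschitz function $f:\mathcal X\to\mathbb R$, unbounded above, such that $\bar Pf(x)\ge f(x)+\delta$ whenever $f(x)\ge R_0$.*

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, for all $\varepsilon,\gamma,\beta$ and $X_0$, almost surely:*

1. *$m_\infty(x,a)<\infty$ for every $(x,a)$;*
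2. *$Q_n$ converges pointwise to a limit $Q_\infty$ such that $Q_\infty(x,a)/Q^*(x,a)\to0$ as $f(x)\to\infty$;*
3. *$\frac1n\sum_{j<n}|X_j|\to\infty$.*

One might hope that a lucky run learns a good policy near the origin and then enlarges the learned region. The theorem gives this probability zero. States of small mass behave on average as under the uniform policy, and its outward drift prevents distant states from ever accumulating mass. The proof is in Appendix B.

## 4 THE STABILITY THRESHOLD OF THE CONTROLLED QUEUE

Let $\mathcal X=\{0,1,\dots\}$ and $\beta=1$. Action $a$ moves the state up by one with probability $p_a\in(0,1)$ and down by one with probability $q_a=1-p_a$. A downward step at $0$ leaves the state unchanged. Set
$$\bar p=\frac1k\sum_ap_a,\qquad \bar q=1-\bar p,\qquad p_-=\min_ap_a,\qquad p_+=\max_ap_a .$$
Some policy is positive recurrent as soon as $p_-<1/2$, and all are if $p_+<1/2$. The threshold for Q-learning lies between these two conditions.

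**Theorem 4.1.** *For every $\gamma\in(0,1)$ and $X_0$, the following hold almost surely.*

1. *If $\bar p>1/2$, then for every $\varepsilon$, $\liminf_nX_n/n>0$ and $Q_n$ does not converge to $Q^*$.*
2. *If $\bar p=1/2$, then for every $\varepsilon$ the run is unstable.*
3. *If $\bar p<1/2$, then for every $\varepsilon$, $\max_{j\le n}X_j=O(\log^2n)$.*
4. *If $\bar p<1/2$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\gamma$ and $(p_a)$, then $Q_n\to Q^*$ pointwise and*
$$\frac1n\sum_{j<n}X_j\longrightarrow\frac{p^\varepsilon}{1-2p^\varepsilon},\qquad p^\varepsilon=(1-\varepsilon)p_-+\varepsilon\bar p .$$

The last limit is the mean queue length under the ε-greedy version of the optimal policy.

**Corollary 4.1.** *For all sufficiently small $\varepsilon>0$, Q-learning on the controlled queue is stable with probability one if the uniform policy is positive recurrent, and with probability zero otherwise.*

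Parts 1 and 3 are proved in Appendix C, part 2 in Appendix D, and part 4 in Appendix E.

Part 4 is the hardest. Unvisited states look cheap, so a partly trained table pushes the queue toward them. The process could then creep outward forever, leaving behind states that prefer a bad action. We exclude this by a maximum principle, which shows that the amount by which $V_n(x)$ underestimates the optimal cost is nearly increasing in $x$. This amount is also $O(x)$, so its profile is nearly flat at most states. At those states the drift is inward.

## 5 EXAMPLES

**The queue of [1].** The one-dimensional experiment in [1] has $(p_a)=(0.65,0.45,0.4)$, $\gamma=0.999$ and $\varepsilon=0.1$. Here $\bar p=1/2$, so part 2 of Theorem 4.1 proves the instability observed there. The example is exactly critical. Increasing any $p_a$ by any amount gives linear growth, and decreasing it gives growth $O(\log^2n)$.

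**Load balancing.** Jobs arrive at rate $\lambda$, and action $a$ sends them with probability $u_a$ to a queue with service rate $\mu_1$. If $\frac\lambda k\sum_au_a>\mu_1$, Theorem 3.1 applies with $f(x)=x_1$. Thus listing enough copies of one overloading action defeats Q-learning, although it leaves the control problem unchanged.

**Server allocation.** In Example 3 of [1, Appendix H], both pure policies are stable, but under the uniform policy both coordinates have constant positive drift in the interior of the quadrant. Theorem 3.1 applies with $f(x)=-\theta^{-1}\log(e^{-\theta x_1}+e^{-\theta x_2})$ for small $\theta$. Indeed, its gradient is a probability vector and its Hessian is $O(\theta)$.

**Learning can destabilize.** The sufficiency in Corollary 4.1 fails in the plane.

**Proposition 5.1.** *There is a planar MDP satisfying Assumption 2.1 whose uniform policy is positive recurrent, but for which $|X_n|\to\infty$ a.s. under Q-learning whenever $\varepsilon<1/2$.*

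*Proof.* The state $(0,0)$ moves to $(0,1)$, and $(i,0)$ moves to $(i-1,0)$ for $i\ge1$. At $(i,j)$ with $j\ge1$:

- action 1 leads to $(i+1,j+1)$ or $(i+1,j-1)$, with probabilities $0.7$ and $0.3$;
- action 2 leads to $(i+1,j-1)$ or $(i,j)$, with equal probabilities.

Keep the states reachable from the origin. Under the uniform policy, $j$ has drift $-0.05$ until it hits zero. The return along the axis takes no longer than that excursion, so the chain is positive recurrent.

Suppose Q-learning is at a new state with $j\ge1$. If it plays action 2 and does not move, action 1 becomes the unique greedy action. It therefore leaves the state by action 2 with probability $s=1/(4-\varepsilon)$. The mean change of $j$ on leaving is $0.4(1-s)-s$, which is positive for $\varepsilon<1/2$.

The process leaves every finite set, so it sets infinitely many records of $i$ among states with $j\ge1$. After each record it meets only new states until $j=0$. It thus escapes forever with probability bounded below, and Lévy's zero–one law concludes the proof. □

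## 6 CONCLUSION

For the algorithm studied here, stability depends on what happens at states where nothing has yet been learned. An external exploration scheme is indispensable when uniform actions overload the system. On a single queue with small $\varepsilon$, it is unnecessary when they stabilize it.

Three questions remain open. We have not proved part 4 of Theorem 4.1 for every $\varepsilon$. At $\bar p=1/2$ we prove instability but do not determine the limit of the table. Finally, our proofs use the zero initial table and the step-size of [1], and state-dependent step-sizes may have a different threshold.

## A PRELIMINARY LEMMAS

Let $\mathcal F_n$ be the history up to $X_n$, before $A_n$ is drawn. Let $T_x$ be the time of the first visit to $x$, with $\alpha_\infty=0$. Positive constants $c,C$ may change from line to line.

Put $\Theta_n(x,a)=|x|^\beta+\gamma P_aV_n(x)$. Unrolling the update and summing by parts gives the following *averaging formula*. For $s\le t$, $Q_t(x,a)$ is a convex combination of $Q_s(x,a)$ and the values $\Theta_n(x,a)$, $s\le n<t$, plus an error. The weight of $Q_s$ is at most $e^{-m_{[s,t)}(x,a)}$. The error is bounded by the oscillation on $[s,t]$ of the martingale
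$$\sum_{j<n}\alpha_j\mathbb 1(X_j=x,A_j=a)\,\gamma\big(V_j(X_{j+1})-P_aV_j(x)\big).\tag{1}$$

The next lemma collects standard facts. Its convergence statement is a case of [1, Theorem 3.1].

**Lemma A.1.** *We have $0\le Q_n(x,a)\le C(1+|x|)^\beta\min\{1,m_n(x,a)\}$. Almost surely, one of the following holds:*

- *all $m_\infty(x,a)$ are infinite and $Q_n\to Q^*$;*
- *all are finite, $Q_n$ converges, and every state has asymptotic frequency zero.*

*Proof.* For large $M$ and $C$, the function $C(M+|x|)^\beta$ bounds $Q_n(x,\cdot)$ and every update target at $x$, by induction. This gives the first claim.

If $m_\infty(x)=\infty$, the conditional Borel–Cantelli lemma gives infinite mass to each action at $x$ and to each successor of $x$. Irreducibility yields the dichotomy.

Suppose all masses are infinite. Since (1) converges, the averaging formula shows that $u(x)=\max_a\limsup_n|Q_n-Q^*|(x,a)$ is at most $\gamma$ times the maximum of $u$ over the successors of $x$. Polynomial growth then forces $u=0$.

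If all masses are finite, the increments of each entry are summable. Kronecker's lemma gives the frequencies. □

Let $M^{a,b}_n(x)$ be the martingale part of $m_n(x,a)-m_n(x,b)$.

**Lemma A.2.**

*(a) Suppose that, for all $j\le n$, $Q_j(x,a)\le Q_j(x,b)$ implies $m_j(x,a)-m_j(x,b)\le u$. Then*
$$m_n(x,a)-m_n(x,b)\le u+\alpha_{T_x}+2\max_{j\le n}|M_j^{a,b}(x)|.$$

*(b) Suppose that $x\ne0$, and that $x$ and its successors have mass at most $\mu$ at time $n$. Then an update at $x$ at a time $j<n$ adds $\alpha_j|x|^\beta(1+O(\mu))$, and (a) applies with $u=C\mu\,m_n(x)$.*

*Proof.* Take the last $s\le n$ with $Q_s(x,a)\le Q_s(x,b)$. Step $s$ adds at most $\alpha_{T_x}$ to the difference of masses. Afterwards $a$ is not greedy, so it is no more likely than $b$ and the compensator cannot increase. This proves (a).

In (b), Lemma A.1 bounds all table entries in the update by $C\mu|x|^\beta$. Hence $Q_j(x,a)=|x|^\beta m_j(x,a)(1+O(\mu))$. □

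## B PROOF OF THEOREM 3.1

**Test functions.** Let $B$ bound the increments of $f$. At a state with $f\ge R_0$, whatever the table, $f$ increases by at least $\delta/2$ with probability at least $\varepsilon\delta/(2B)$. Choose $K$ with $e^{K\delta/2}\varepsilon\delta/(2B)\ge2$.

Set $\psi(u)=(e^{Ku}-e^{-KB})^+$ for $u\le B$, and continue $\psi$ along its tangent for $u>B$. This function is convex and Lipschitz. For large $R$ and each $y$ with $f(y)\ge R-B$, define
$$u_y(x)=f(x)-\max\{R,f(y)\},\quad w_y(x)=(1+|x-y|)^{-\kappa},\quad \phi_y=\psi(u_y)w_y .$$

Where $-B\le u_y\le0$, the $\mathcal F_n$-conditional drift of $\psi(u_y)$ is at least $e^{-KB}$. Where $u_y>0$, its $\bar P$-drift is at least $K\delta$, by convexity. Moreover $\psi(u_y(x))\le C(1+|x-y|)$, and one step changes $w_y$ by at most $C\kappa w_y(x)/(1+|x-y|)$. For a small fixed $\kappa\in(0,1)$ we obtain, uniformly in $R$ and $y$:

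- the increments of $\phi_y$ from $x$ are bounded by $Cw_y(x)$;
- its conditional drift is nonnegative where $u_y<-B$, and at least $cw_y$ where $-B\le u_y\le0$;
- $\bar P\phi_y-\phi_y\ge cw_y$ where $u_y>0$.

**Imbalance errors.** Fix a small $\eta>0$ and put
$$\xi_\eta(x)=\alpha_{T_x}+\max_{a,b}\sup_n\big(|M_n^{a,b}(x)|-\eta m_n(x)\big).$$
We have $\sum_{j<n}\alpha_j^2\mathbb 1(X_j=x)\le\alpha_{T_x}m_n(x)$. Hoeffding's exponential supermartingale, with parameter $\eta/\alpha_{T_x}$, therefore gives
$$\mathbb P\big(\xi_\eta(x)>(1+u)\alpha_{T_x}\mid\mathcal F_{T_x}\big)\le Ce^{-\eta u}.$$
Take $u=(2/\eta)\log(T_x+2)$. The finite times $T_x$ are distinct, so Borel–Cantelli shows that $\sum_x\xi_\eta(x)^{r}<\infty$ a.s. for every $r>1$.

Fix $p\ge2$ with $p\kappa>d$. By Hölder's inequality,
$$\sup_y\sum_{x:f(x)>R}\xi_\eta(x)w_y(x)\to0\quad\text{a.s. as }R\to\infty.\tag{2}$$

**Noise.** Let $M_n(y)$ be the sum over $j<n$ of the centered increments $\alpha_j(\phi_y(X_{j+1})-\phi_y(X_j))$. We center given $(\mathcal F_j,A_j)$ when $u_y(X_j)>0$, and given $\mathcal F_j$ otherwise. This is a martingale. Its increments vanish before a deterministic time $n_R$, and $n_R\to\infty$.

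The Burkholder and Jensen inequalities give
$$\sum_y\mathbb E\sup_n|M_n(y)|^p\le C\Big(\sum_{j\ge n_R}\alpha_j^2\Big)^{p/2-1}\sum_{j\ge n_R}\alpha_j^2\,\mathbb E\sum_yw_y(X_j)^p\le Cn_R^{-p/2}.\tag{3}$$

Also $\psi(u_y(X_j))\le C\min\{j+1,1+|X_j-y|\}$, so $\phi_y(X_j)\le C(j+1)^{1-\kappa}$. Summation by parts yields, for all $n$ and $y$,
$$\sum_{j<n}\alpha_j\big(\phi_y(X_{j+1})-\phi_y(X_j)\big)\le Cn_R^{-\kappa}.\tag{4}$$

**Conclusion.** Let $N$ be the first time at which some $y$ with $f(y)\ge R-B$ has mass greater than $\eta$. Suppose $N<\infty$. For large $R$, all such states have mass at most $2\eta$ at time $N$. If $u_y(x)>0$, Lemma A.2 gives
$$|m_N(x,a)-m_N(x)/k|\le C\eta\,m_N(x)+C\xi_\eta(x).$$
For small $\eta$, it follows that
$$\sum_am_N(x,a)(P_a\phi_y-\phi_y)(x)\ge-C\xi_\eta(x)w_y(x).$$
The remaining states contribute nonnegative drift, and $y$ itself contributes at least $c\eta$. Using (4),
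$$c\eta\le Cn_R^{-\kappa}+|M_N(y)|+C\sum_{x:f(x)>R}\xi_\eta(x)w_y(x).$$
By (2) and (3), $\mathbb P(N<\infty)\to0$ as $R\to\infty$.

Since $\eta$ is arbitrarily small, almost surely $m_\infty(y)\to0$ as $f(y)\to\infty$. The three assertions now follow from Lemma A.1 and $Q^*(x,a)\ge|x|^\beta$. □

## C PROOF OF THEOREM 4.1, PARTS 1 AND 3

Attach to each state independent i.i.d. sequences. One specifies, for successive visits, whether to explore and with which action. The others, one per action, specify the successive moves under that action.

Fix a small $\theta>0$. Let $Z_x$ be the least number such that, in every sequence at $x$ and for all $i$, the count of each symbol among the first $i$ entries is within $\theta i+Z_x$ of its mean. The $Z_x$ are i.i.d., with finite mean by Hoeffding's inequality.

Call $y$ *brief until $t$* if $T_y\ge1/\theta$ and all its visits before $t$ lie in $[T_y,(1+\theta)T_y]$. Such a state has mass at most $2\theta$ at time $t$. Let $U(x)$ and $D(x)$ count the upward and downward steps from $x$ before $t$, and let $N(x)=U(x)+D(x)$.

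**Claim C.1.** *If $x-1,x,x+1$ are brief until $t$, then $|U(x)-\bar pN(x)|\le C\theta N(x)+C(1+Z_x)$.*

*Proof.* By Lemma A.2(b), every update at $x$ adds $x\alpha_{T_x}(1+O(\theta))$. At the last greedy use of an action, its count therefore exceeds that of any other action by at most $C\theta N(x)+1$. Later exploration steps increase this difference by at most $4(\theta N(x)+Z_x)$. So all counts are within $C\theta N(x)+C(1+Z_x)$ of $N(x)/k$. Now apply the definition of $Z_x$ to the move sequences. □

**Part 1.** Non-convergence follows from Theorem 3.1 with $f(x)=x$.

For the speed, fix a large $S$ and suppose that all states $y\ge S$ are brief until $t$. Since $U(x)\le D(x+1)+1$, Claim C.1 gives, for some $\lambda<1$,
$$D(x)\le\lambda D(x+1)+C(1+Z_x),\qquad x>S.$$
Hence $D(x+1)\le B_x:=C\sum_{j\ge1}\lambda^{j-1}(1+Z_{x+j})$ for $x\ge S$.

Call $x$ a *cut* if the first $\lceil B_x\rceil+1$ entries of each of its move sequences point upward. A first downward step from $x$ would occur within its first $B_x+1$ visits, so none occurs from a cut before $t$. The cuts form a stationary ergodic set of positive density, and they split the line into blocks. If $S$ is a cut, each block receives at most its *weight* $\sum(2B_x+1)$ visits before $t$.

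By the ergodic theorem, the block containing $S+j$ has weight $o(j)$, and the total weight up to that block is $O(j)$. So for large $K$ the following event has positive probability, independent of $S$: the state $S$ is a cut, and for every $j$ the block containing $S+j$ has weight at most $\theta(K+j)$.

Suppose this event holds and $T_S\ge\max\{K,1/\theta\}$. If $X_t=y$, the process has stayed in the block of $y$ since $T_y$. Thus $t-T_y\le\theta(K+y-S)\le\theta T_y$, and briefness extends to $t+1$. By induction it holds forever, and the weight bounds give $\liminf X_n/n>0$.

The event is independent of $\mathcal F_{T_S}$, and $T_S<\infty$ a.s. Lévy's zero–one law completes the proof. □

**Part 3.** Fix a large $n$, let $S=\max_{j\le n}X_j$, and let $t=\lfloor(1+\theta)n\rfloor$. All states above $S$ are brief until $t$. Since $D(x)\le U(x-1)$, Claim C.1 gives, for some $\lambda<1$,
$$U(x)\le\lambda U(x-1)+C(1+Z_x),\qquad x\ge S+2.$$

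Let $L_x$ be the length of the shortest initial run of downward moves among the sequences at $x$. If $U(x-1)\le L_x$, then $U(x)=0$. So $U(x)\le Y_x$, where
$$Y_{S+1}=n,\qquad Y_x=\big(\lambda Y_{x-1}+C(1+Z_x)\big)\mathbb 1(Y_{x-1}>L_x).$$

Given $\mathcal F_n$, this is a Markov chain. Its mean contracts above some level $y_0$. From $(0,y_0]$ it jumps to zero with probability bounded below. For large $K$, the function $y+K\mathbb 1(y>0)$ therefore contracts in mean by a factor $\lambda_1<1$. Consequently $\mathbb P(U(S+j)>0)\le Cn\lambda_1^j$.

By Borel–Cantelli, for all large $n$ the running maximum grows by at most $C\log n$ between times $n$ and $t$. Summing over geometrically growing times gives $\max_{j\le n}X_j\le C\log^2n$ eventually, with $C$ deterministic. □

## D PROOF OF THEOREM 4.1, PART 2

Define the *flux* $F_I(x)=\sum_{n\in I}\alpha_n\mathbb 1(X_n=x,X_{n+1}=x+1)$. Let $\xi(x)$ be $\alpha_{T_x}$ plus the suprema of the absolute values of the martingales $M_n^{a,b}(x)$ and
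$$\sum_{j<n}\alpha_j\mathbb 1(X_j=x)\big(\mathbb 1(X_{j+1}=x+1)-p_{A_j}\big).$$

Crossings of an edge alternate in direction and $\alpha_n$ decreases. Hence the weighted upward and downward crossings of $\{x,x+1\}$ in $I$ differ by at most $\alpha_{T_x}$ when $x\ge X_0$. For $x>X_0$ and every interval $I$,
$$\begin{aligned}F_I(x)&=\sum_ap_am_I(x,a)+O(\xi(x)),\\ F_I(x-1)&=\sum_aq_am_I(x,a)+O(\xi(x-1)+\xi(x)).\end{aligned}\tag{5}$$

Now let $\bar p=1/2$. Fix $K$, and let $\sigma$ be the first $n$ with $\sum_{j\le n}X_j>K(n+1)$. It suffices to show that $\sigma<\infty$ a.s.

For $n<\sigma$ we have $X_n\le C\sqrt{n+1}$, because the process passes through all intermediate levels. Therefore
$$\sum_{n<\sigma}\alpha_n^2X_n^{2.9}\le C\sum_{n<\sigma}X_n(n+1)^{-1.05}\le C.$$
Doob's inequality for the stopped martingales gives $\sum_xx^{2.9}\xi(x)^2<\infty$ a.s. on $\{\sigma=\infty\}$. We work on this event. With $\zeta(x)=\sum_{|y-x|\le3}\xi(y)$, Cauchy–Schwarz gives
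$$\sum_{y>x}\zeta(y)=O(x^{-0.95}).\tag{6}$$

Fix $n$ and write $F=F_{[0,n)}$. Let $x$ be large and suppose that $\mu=F(x-1)+\zeta(x)$ is small. By (5), all masses within distance two of $x$ are $O(\mu)$. Lemma A.2, (5) and $\bar p=\bar q$ imply that, for $j\le n$ and $|y-x|\le1$,
$$m_j(y,a)=\frac{m_j(x)}k+O(\mu^2+\zeta(x)),\qquad \frac{Q_j(y,a)}x=\frac{m_j(x)}k+O\Big(\mu^2+\frac\mu x+\zeta(x)\Big).$$
Substituting these estimates into the update and summing gives
$$\frac{Q_j(x,a)}x=m_j(x,a)-\frac{1-\gamma}2\,m_j(x,a)^2+O\Big(\mu^3+\frac{\mu^2}x+\zeta(x)\Big).$$

By Lemma A.2(a), the masses of the actions at $x$ agree up to an error of this last order. Since $\sum_a(p_a-q_a)=0$, (5) yields constants $C_1,\eta_1>0$ such that
$$F(x)\ge F(x-1)-C_1\Big(F(x-1)^3+\frac{F(x-1)^2}x+\zeta(x)\Big)\tag{7}$$
whenever $F(x-1)\le\eta_1$. We take $\eta_1$ so small that the right side is increasing in $F(x-1)$. If instead $F(x-1)>\eta_1$, then (5) gives $F(x)\ge c\eta_1$.

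Put $b(x)=x^{-3/4}+C_1\sum_{y>x}\zeta(y)$. By (6), $b(x)\le2x^{-3/4}$ for large $x$. Since $x^{-9/4}=o\big((x-1)^{-3/4}-x^{-3/4}\big)$, the preceding bounds show that $F(x-1)\ge b(x-1)$ implies $F(x)\ge b(x)$. This holds for all $x>x_1$, where $x_1$ does not depend on $n$.

On $\{\sigma=\infty\}$ all masses are eventually infinite, by Lemma A.1. We can therefore choose $n$ with $F(x_1)\ge b(x_1)$. Then $F(x)>0$ for all $x\ge x_1$, which is impossible at a finite time. □

## E PROOF OF THEOREM 4.1, PART 4

We first show that the empirical distributions of $X_n$ are uniformly integrable. If $p_+\le1/2$, the upward probability is always at most $(1-\varepsilon)/2+\varepsilon\bar p<1/2$, and this follows by comparison with a reflected random walk. Assume from now on that $p_+>1/2>\bar p$ and $\varepsilon\le1/2$.

### E.1 Basic relations

In this appendix, $c$ and $C$ depend only on $\gamma$ and $(p_a)$, while $c_\delta$ and $C_\delta$ may also depend on $\delta$. None depends on $\varepsilon$. Small parameters are fixed in the order $h,\tau,\delta,\eta,\varepsilon$. All statements concern states $x$ beyond a random threshold that does not depend on time.

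The symbol $\nu$ denotes any quantity bounded in absolute value by $C'e^{-c'\sqrt x}$, uniformly in time. Here $C'$ may be random, and $c',C'$ may depend on all parameters. Polynomial multiples of $\nu$ are again $\nu$.

By part 3, $T_x\ge e^{c'\sqrt x}$. Doob's inequality and Borel–Cantelli then show that $\xi(x)$, the martingales (1), and the martingale parts of the exploration masses at $x$ are all $\nu$.

Let $G_I(x,a)$ be the part of $m_I(x,a)$ due to greedy steps. Then
$$\begin{gathered}F_I(x)=\sum_ap_am_I(x,a)+\nu,\qquad F_I(x-1)=\sum_aq_am_I(x,a)+\nu,\\ m_I(x,a)=G_I(x,a)+\frac\varepsilon km_I(x)+\nu.\end{gathered}\tag{8}$$
In particular, neighboring masses and fluxes are comparable up to $\nu$.

Set
$$\ell(x)=\frac x{1-\gamma}+\frac{\gamma(2p_--1)}{(1-\gamma)^2},\qquad \Delta_a=\frac{2\gamma(p_a-p_-)}{1-\gamma},$$
so that $x+\gamma P_a\ell(x)=\ell(x)+\Delta_a$ for $x\ge1$. Define the *deficits*
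$$e_n(x,a)=\ell(x)-Q_n(x,a),\qquad E_n(x)=\max_ae_n(x,a),$$
and the *gaps* and *residuals*
$$g_n(x,a)=E_n(x)-e_n(x,a),\qquad r_n(x,a)=E_n(x)-\gamma P_aE_n(x)+\Delta_a.$$
All of these are $O(x)$. Greedy actions have zero gap, and $r_n-g_n=\Theta_n-Q_n$. For $I=[s,t)$ we put $D_I(x)=E_s(x)-E_t(x)$, and we have
$$e_s(x,a)-e_t(x,a)=\sum_{n\in I}\alpha_n\mathbb 1(X_n=x,A_n=a)(r_n-g_n)(x,a)+\nu.\tag{9}$$

**Lemma E.1.**

*(a) For $s\le t$, $e_t(x,a)\le e_s(x,a)+\nu$. Also $r_n(x,a)\ge g_n(x,a)-\nu$.*

*(b) $E_n(x)\ge-\nu$ and $E_n(x\pm1)\le CE_n(x)+\nu$.*

*(c) An update at $x$ changes $e_n(x,a)$ by at most $C\alpha_n(E_n(x)+1)$. Hence $\log(E_n(x)+1)$ varies by at most $Cm_I(x)$ on $I$.*

*Proof.* Let $N(x)=\max_a\sup_{s\le t}(Q_s-Q_t)(x,a)$ and $N'=\max\{N(x-1),N(x+1)\}$. Then $\Theta_j\le\Theta_n+\gamma N'$ at $x$ for $j\le n$. The averaging formula on $[0,s]$ gives $Q_s\le\Theta_n+\gamma N'+\nu$ for all $n\ge s$. Applying the formula again on $[s,t]$ gives $N(x)\le\gamma N'+\nu$. Iterating $\lfloor x/2\rfloor$ times and using linear growth, we get $N(x)=\nu$. This proves (a).

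For an action $b$ with $p_b=p_-$, (a) gives $E_n\ge\gamma P_bE_n-\nu$. The same iteration gives $E_n\ge-\nu$, and the rest of (b) follows.

Finally, $-C\le e_n(x,a)\le E_n(x)$ by (a) and (b). The update moves $e_n(x,a)$ toward $\gamma E_n(X_{n+1})+O(1)$, which proves (c). □

**Lemma E.2.** *Let $I=[s,t)$ with $m_I(x)\le1$, and let $0\le z=O(x)$.*

*(a) If $r_n(x,a)\ge z$ on $I$, then $zG_I(x,a)\le D_I(x)+\nu$.*

*(b) If $r_n(x,a)\le z$ on $I$, then $D_I(x)\le z\,m_I(x,a)+g_s(x,a)+\nu$.*

*(c) Let $z_a=O(x)$ be positive, bounded away from zero and nondecreasing in $p_a$. Put $Z=\sum_a1/z_a$. If $r_n(x,a)\ge z_a$ on $I$ for all $a$, then*
$$F_I(x)\le(1+C\varepsilon)\,\bar pZD_I(x)+\nu.$$
*If $r_n(x,a)\le z_a$ on $I$ for all $a$, then*
$$F_I(x-1)\ge\bar qZ\big(D_I(x)-\max_ag_s(x,a)\big)-\nu.$$

*Proof.* For (a), apply (9) between the first and last greedy uses of $a$ in $I$, where $e=E$, and use Lemma E.1(a). Part (b) follows directly from (9). For (c), combine (a), (b) and (8) with Chebyshev's sum inequalities $\sum_ap_a/z_a\le\bar pZ$ and $\sum_aq_a/z_a\ge\bar qZ$. □

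### E.2 The gaps are small

We first show that a state with a substantial deficit cannot absorb much mass without learning. Put $w_n=E_n+\delta$, and for $I=[s,t)$ let $\lambda_I(x)=\log(w_s(x)/w_t(x))$.

**Claim E.1.** *If $E_t(x)\ge\delta$, then $m_I(x)\le C_\delta(1+\lambda_I(x))$.*

*Proof.* Let $\sigma=\gamma^{-1/2}$, $L=\lceil2\log x/\log\sigma\rceil$ and $\mu=x^{-K}$. Choose $K$ so large that $m_J(x)\le2\mu$ implies $m_J(y)\le x^{-2}$ for $|y-x|\le L+1$. On such an interval $J$, deficits and residuals within distance $L$ of $x$ vary by $O(1/x)$. We evaluate them at the start of $J$.

We show that every $J\subset I$ with $\mu\le m_J(x)\le2\mu$ satisfies
$$\sum_{|j|\le L}(1+|j|)^{-3}\lambda_J(x+j)\ge c_\delta\mu.\tag{10}$$

Fix a small constant $\theta$. Call $y$ *stalled* if $E(y)\ge\delta/2$ and $D_J(y)\le\theta E(y)m_J(y)$. By (8), the masses in our window are at least a fixed negative power of $x$, so $\nu$ is negligible. A stalled state has two properties.

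First, some action has greedy mass at least $m_J(y)/(3k)$. By Lemma E.2(a), its residual is at most $C\theta E(y)$. For small $\theta$, some neighbor $y'$ therefore has $E(y')\ge\sigma E(y)$.

Second, suppose also that $E(y)$ exceeds a large constant and that the other neighbor has deficit at most $E(y)$. Let $a^*$ maximize the probability of moving to $y'$. If $p_a\ne p_{a^*}$, then
$$r(y,a)-r(y,a^*)=\gamma|p_a-p_{a^*}|\,|E(y+1)-E(y-1)|+\Delta_a-\Delta_{a^*}\ge cE(y).$$
Since $r(y,a^*)\ge-\nu$, such actions have greedy mass at most $C\theta m_J(y)$. Recall that $p_-<1/2<p_+$. For small $\theta$ and $\varepsilon$, (8) shows that the flux on the edge toward $y'$ exceeds the flux on the other edge at $y$ by a fixed factor $\rho_1>1$.

Suppose (10) fails. Since $\lambda_J\ge-\nu$, we get
$$D_J(x+j)\le2c_\delta(1+|j|)^3\mu\,w(x+j).\tag{11}$$
For small $c_\delta$, the state $x$ is then stalled. Let $y_0=x,y_1,\dots$ be consecutive states in the direction of its higher neighbor. If $y_0,\dots,y_{j-1}$ are stalled, the two properties give
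$$E(y_j)\ge\sigma^j\delta/2,\qquad m_J(y_j)\ge c'_\delta\rho_1^j\mu.$$
Here comparability of masses covers the boundedly many initial states at which the second property does not apply, and $c'_\delta$ does not depend on $c_\delta$.

As $(1+j)^3\rho_1^{-j}$ is bounded, (11) makes $y_j$ stalled too, provided $c_\delta$ is small enough. Thus $E(y_L)\ge\delta x^2/2$, contradicting $E=O(x)$. This proves (10).

Split $I$ into such intervals and one remainder, and sum (10). Lemma E.1(b) gives $\lambda_I(x+j)\le\lambda_I(x)+C|j|$, and the claim follows. □

**Claim E.2.** *If $E_t(x)\ge\delta$, then $g_t(x,a)\le C_\delta\varepsilon E_t(x)$ for every $a$.*

*Proof.* Let $s\le t$ be the last time with $g_s(x,a)=0$, and put $m=m_{[s,t)}(x)$. After step $s$ the action $a$ is used only for exploration, so its mass on $[s,t)$ is at most $\varepsilon m+\nu$.

The update targets of $e$ are bounded below by a constant $-C_0$, with $C_0\ge1$. Hence
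$$E_t(x)+C_0\ge e_t(x,a)+C_0\ge(E_s(x)+C_0)\,e^{-2\varepsilon m-\nu}.$$
Claim E.1 now gives $m\le C_\delta(1+\varepsilon m)$, so $m\le C_\delta$ for small $\varepsilon$. The last display and $E_t\le E_s+\nu$ give the bound on the gap. □

### E.3 A maximum principle

**Claim E.3.** *For all $n$, $E_n(x)+1\le(1+C\delta)(E_n(x+1)+1)$.*

*Proof.* Put $\Phi_n(x)=E_n(x)-(1+\delta)E_n(x+1)$, $S(x)=\sup_n\Phi_n(x)$ and $\gamma_1=(1+\gamma)/2$. We show that, for a large constant $C_1$,
$$S(x)\le\max\{C_1\delta,\ \gamma_1S(x-1),\ \gamma_1S(x+1)\}.\tag{12}$$
Since $S(x)\le Cx$, iteration then gives $S(x)\le C_1\delta$ for large $x$, which implies the claim.

If (12) fails, choose $t$ such that $u=\Phi_t(x)$ exceeds its right side and $u\ge S(x)-1/x$. Put $H=E_t(x+1)$. By Lemma E.1(b), $H\ge2\delta$ when $C_1$ is large.

Since $\Phi_t(x\pm1)\le u/\gamma_1$, we have
$$r_t(x+1,a)\le\hat r_a:=H-\gamma\Big(p_a\frac{H-u/\gamma_1}{1+\delta}+q_aE_t(x)\Big)+\Delta_a$$
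and
$$r_t(x,a)\ge(1+\delta)\hat r_a+(1-\gamma/\gamma_1)u-\delta\Delta_a.$$
The numbers $\hat r_a$ are nondecreasing in $p_a$. They are at least $-\nu$, and also at least $(1-\gamma(1+\delta))H-\gamma u$. Set $z_a=\hat r_a+(1-\gamma/\gamma_1)u/4$. For large $C_1$ and small $\delta$,
$$z_a\ge cH,\qquad r_t(x+1,a)\le z_a,\qquad r_t(x,a)\ge(1+\delta)z_a.$$

Let $I=[s,t)$ be the shortest interval with $m_I(x)\ge\eta$, or take $s=0$ if there is none. By Lemma E.1(c), the two residual bounds hold throughout $I$ up to factors $1\pm C_\delta\eta$.

Apply Lemma E.2(c) at $x$ and at $x+1$. Both inequalities involve the same flux $F=F_I(x)$:
$$\frac{D_I(x)}{1+\delta}\ge(1-C_\delta\eta-C\varepsilon)\frac F{\bar pZ}-\nu,\qquad D_I(x+1)\le(1+C_\delta\eta)\frac F{\bar qZ}+g+\nu,$$
where $g=\max_ag_s(x+1,a)$. Since $\bar p<\bar q$ and $1/Z\ge cH$, for small $\eta$ and $\varepsilon$ we get
$$\Phi_s(x)-\Phi_t(x)=D_I(x)-(1+\delta)D_I(x+1)\ge cHF-2g-\nu.$$

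If $s=0$, then $g=0$ and so $\Phi_0(x)\ge u-\nu>0$. This is false because $E_0=\ell$. Otherwise $F\ge c\eta$, and $g\le C_\delta\varepsilon H$ by Claim E.2. For small $\varepsilon$ we get $\Phi_s(x)\ge u+c\eta\delta>S(x)$, again a contradiction. □

### E.4 Inward drift

Call $x$ *flat* at time $s$ if $|E_s(x\pm1)-E_s(x)|\le\tau(E_s(x)+1)$.

**Claim E.4.** *There is a constant $\rho>1$ such that, if $x$ is flat at time $s$ and $J=[s,t)$ satisfies $m_J(x)\le\tau$, then $F_J(x-1)\ge\rho F_J(x)-\nu$.*

*Proof.* Let $[s',s)$ be the shortest interval with mass at least $\tau$ at $x$, or take $s'=0$ if there is none. Put $H=E_s(x)$. On $[s',t]$,
$$r_n(x,a)=(1-\gamma)H+\Delta_a+O(\tau(H+1)).\tag{13}$$

*Case $H\ge h$.* For $\tau$ small relative to $h$, all residuals are at least $cH$. Consider a subinterval of mass $m$ on which $g_n(x,a)>0$. By Lemma E.2(a), $E$ falls by at least $cHm-\nu$. Since $a$ is used only for exploration, $e(x,a)$ falls by at most $C\varepsilon(H+1)m+\nu$. So the gap falls by at least $cHm-\nu$.

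At time $s'$ the gap is at most $C_\delta\varepsilon H$ by Claim E.2, and it is zero if $s'=0$. It therefore vanishes at some time in $[s',s]$. Starting from its last zero, we obtain $g_s(x,a)=\nu$.

Now apply both parts of Lemma E.2(c), with $z_a=(1\mp C\tau/h)((1-\gamma)H+\Delta_a)$. This gives the claim with a factor arbitrarily close to $\bar q/\bar p$.

*Case $H<h$.* Let $\mathcal B=\{b:p_b=p_-\}$. By (13), residuals are at most $2h$ on $\mathcal B$ and at least $c$ elsewhere.

Consider $\min_{b\in\mathcal B}g_n(x,b)$. At time $s'$ it is at most $2\delta$. This follows from Claim E.2 if $E_{s'}(x)\ge\delta$, and from $e_{s'}(x,b)\ge-\nu$ otherwise. While this minimum is positive, all greedy actions lie outside $\mathcal B$, so it falls by at least $cm-\nu$ over mass $m$. For $\delta$ small relative to $\tau$, the preceding argument gives $g_s(x,b)=\nu$ for some $b\in\mathcal B$.

Lemma E.2(b) then yields $D_J(x)\le2h\,m_J(x)+\nu$. By Lemma E.2(a), the greedy mass outside $\mathcal B$ is at most $Ch\,m_J(x)+\nu$. Since $p_-<1/2$, (8) proves the claim for small $h$ and $\varepsilon$. □

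### E.5 End of the proof

Let $L=\lceil K\log x\rceil$, with $K$ large. At any time, the increments of $y\mapsto\log(E_n(y)+1)$ on $[x-L,x+1]$ are at least $-C\delta$, by Claim E.3. Their sum is at most $C\log x$. The fraction of states in $(x-L,x]$ that are not flat is therefore at most $C(\delta+1/K)/\tau$.

Take $K'$ so large that $F_J(x)\le2x^{-K'}$ forces $m_J(y)\le\tau$ throughout this window. Apply Claim E.4 at the states that are flat at the start of $J$. At the others, use $F_J(y-1)\ge cF_J(y)-\nu$. For small $\delta$ and large $K$,
$$F_J(x)\le\rho^{-L/2}F_J(x-L)+\nu\le x^{-3}F_J(x-L)+\nu.$$

A dyadic interval $I=[2^i,2^{i+1})$ has total mass at most one, so it splits into at most $x^{K'}+1$ such intervals $J$. Summing gives $m_I(x)\le Cx^{-3}$, uniformly in $i$. Thus every large $x$ is visited at most $Cnx^{-3}$ times before time $n$, for every $n$. This proves uniform integrability.

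It follows that not all states have frequency zero, so Lemma A.1 gives $Q_n\to Q^*$. By monotone coupling $V^*$ is strictly increasing, and hence the optimal actions are exactly those with $p_a=p_-$. At each fixed state the upward probability is therefore eventually $p^\varepsilon$.

Let $N_n(x)$ be the number of visits to $x$ before time $n$. Counting edge crossings and using the martingale law of large numbers gives
$$p^\varepsilon N_n(x)=(1-p^\varepsilon)N_n(x+1)+o(n).$$
The empirical distributions therefore converge to the geometric law with ratio $p^\varepsilon/(1-p^\varepsilon)$. By uniform integrability, their means converge to $p^\varepsilon/(1-2p^\varepsilon)$. □
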